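\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{conjecture}{Conjecture}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[An elementary proof of Ghorbani's conjecture]{An elementary proof of Ghorbani's conjecture on Seidel determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rizzolo proved that, for almost all graphs on $n$ labelled vertices, the determinant of the Seidel matrix is at least $n-1$ in absolute value. His proof rests on the semicircle law and on Vershynin's bound for the least singular value of a random symmetric matrix. We give a short proof that uses no results from random matrix theory. It yields the lower bound $(n/6)^{n/2}$, again in absolute value and for almost all graphs.
\end{abstract}

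\maketitle

For a simple graph $G_n$ with vertices $1,\dots,n$, the Seidel matrix $S(G_n)$ has zeros on the diagonal, $-1$ at each pair of adjacent vertices, and $1$ everywhere else. Haemers \cite{Haemers} conjectured that its eigenvalues $\lambda_1,\dots,\lambda_n$ always satisfy $\sum_i|\lambda_i|\geq 2n-2$, which is now a theorem of Akbari, Einollahzadeh, Karkhaneei and Nematollahi \cite{Ak}. While that problem was open, Ghorbani \cite{Ghorbani} proved that
\[ \sum_{i=1}^n|\lambda_i|^p\geq (n-1)^p+n-1 \quad\text{for all } 0<p<2 \]
holds exactly when $|\det S(G_n)|\geq n-1$. He expected this to be the typical case.

\begin{conjecture}
As $n\to\infty$, all but a vanishing fraction of the graphs $G_n$ on $\{1,\dots,n\}$ have $|\det S(G_n)|\geq n-1$.
\end{conjecture}

Rizzolo \cite{Rizzolo} proved the conjecture, and showed that $n-1$ can be replaced by $n^{\alpha n}$ for any fixed $\alpha<1/2$. His main theorem is printed without the absolute value, but his proof concerns $|\det S(G_n)|$. The absolute value is necessary: passing to the complementary graph negates the Seidel matrix, so for odd $n$ at most half of all graphs have positive determinant.

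The proof in \cite{Rizzolo} is a brief deduction from two substantial results, Wigner's semicircle law and Vershynin's least singular value estimate \cite{Versh}. The latter requires a long analysis of the arithmetic structure of vectors. The purpose of this note is to dispense with both. We write the determinant as a product of distances and estimate each factor separately. A fourth moment bound handles all but a bounded number of factors. For the others, a failure probability that tends to zero at any rate is enough, and this follows from the most basic extension property of a random graph.

The ingredients have appeared before, and our contribution is to combine them for symmetric matrices. The closest argument is that of Tao and Vu \cite{TaoVu} for sign matrices with all entries independent. We take from them the division of the factors into two groups, the moment calculation in Step 1 (for which they mention Bonami's inequality), and the sign matching that proves $(*)$ below. The decoupling in Step 2 is due to Costello, Tao and Vu \cite{CTV}. Reductions to a quadratic form similar to ours are used in \cite{FJ, Nguyen, Versh}.

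We need two classical inequalities for independent uniform signs $x_1,\dots,x_m$, and we recall their standard proofs. The first is Erd\H{o}s's Littlewood--Offord inequality \cite{Erdos}: if $t>0$ and at least $k\geq1$ of the real numbers $a_1,\dots,a_m$ have absolute value at least $t$, then
\begin{equation}\label{LO}
\P\bigl(|c+a_1x_1+\dots+a_mx_m|<t\bigr)\leq k^{-1/2}\quad\text{for all } c\in\R.
\end{equation}
Indeed, we may assume $a_1,\dots,a_k\geq t$ and fix $x_{k+1},\dots,x_m$. The sets $\{j\leq k: x_j=1\}$ for which the event occurs form an antichain, so by Sperner's theorem there are at most $\binom{k}{\lfloor k/2\rfloor}\leq 2^k/\sqrt{k}$ of them.

The second is Bonami's inequality \cite[Section 9.1]{OD}: a real multilinear polynomial $f$ of degree at most $d$ in $x_1,\dots,x_m$ satisfies
\begin{equation}\label{Bonami}
\E f^4\leq 9^d(\E f^2)^2.
\end{equation}
To see this, write $f=f_0+x_mf_1$, where $f_0$ and $f_1$ do not involve $x_m$ and $\deg f_1\leq d-1$. The Cauchy--Schwarz inequality and induction on $m$ give
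\[ \E f^4=\E\bigl(f_0^4+6f_0^2f_1^2+f_1^4\bigr)\leq\Bigl(\sqrt{\E f_0^4}+3\sqrt{\E f_1^4}\Bigr)^2\leq 9^d\bigl(\E f_0^2+\E f_1^2\bigr)^2, \]
and $\E f_0^2+\E f_1^2=\E f^2$.

\begin{theorem}\label{main}
If $G_n$ is chosen uniformly from the graphs on $\{1,\dots,n\}$, then $\P(|\det S(G_n)|\geq n-1)\to1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Put $S=S(G_n)$, and let $h_i$ be the Euclidean distance from row $i$ of $S$ to the span of the rows below it. Then
\[ |\det S|=h_1h_2\cdots h_n. \]
When estimating $h_i$, we write $M$ for $S$ with row and column $i$ deleted, and $x\in\{-1,1\}^{n-1}$ for column $i$ of $S$ with its diagonal entry deleted. Thus $M$ is the Seidel matrix of a uniformly random graph on $n-1$ vertices, and $x$ is a uniform sign vector independent of $M$. For a vector or a matrix, $\|\cdot\|_\infty$ denotes the largest absolute value of an entry.

\medskip
\noindent\emph{Step 1. For $1\leq j\leq n-1$ we have $\P(h_{j+1}^2<j/2)\leq 5184/j^2$.}

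Take $i=j+1$ and condition on $M$. Deleting coordinate $i$ does not increase distances, and it turns the $n-1-j$ rows below row $i$ into rows of $M$. Let $P$ be the orthogonal projection onto a fixed $j$-dimensional subspace of $\R^{n-1}$ orthogonal to these rows. Then
\[ h_{j+1}^2\geq x^TPx=j+f,\qquad\text{where } f=2\sum_{a<b}P_{ab}x_ax_b. \]
We have $\E f^2=4\sum_{a<b}P_{ab}^2\leq 2\operatorname{tr}(P^2)=2j$. By Markov's inequality and \eqref{Bonami},
\[ \P(f<-j/2)\leq \frac{81(2j)^2}{(j/2)^4}=\frac{5184}{j^2}. \]

\medskip
\noindent\emph{Step 2. For each fixed $i$ we have $\P(h_i<n^{-4})\to0$.}

Fix $k\geq 1$ and let $n$ be large. Call $M$ \emph{good} if, for every set $K$ of $2k$ indices, every vector in $\{-1,1\}^K$ equals $(M_{rj})_{j\in K}$ for some $r\notin K$. By the union bound, $M$ fails to be good with probability at most
\[ n^{2k}4^k(1-4^{-k})^{n-1-2k}=o(1). \]
Condition on a good $M$. Choose a symmetric matrix $A$ and a real number $\mu$ with
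\[ MA=\mu I,\qquad \|A\|_\infty=1. \]
If $M$ is invertible, a multiple of $M^{-1}$ will do. Otherwise take $A=qq^T$, where $Mq=0$ and $\|q\|_\infty=1$.

Let $w\in\R^n$ have $-\mu$ in position $i$ and the entries of $Ax$ in the other positions. Since $MAx-\mu x=0$, the vector $w$ is orthogonal to all rows of $S$ other than row $i$. Its inner product with row $i$ is $Q(x)=x^TAx$. The entries of $w$ are at most $n$ in absolute value, so its length is at most $n^2$, and hence $|Q(x)|\leq n^2h_i$. It therefore suffices to bound
\[ \rho=\P\bigl(|Q(x)|<n^{-2}\bigr). \]
We use the following consequence of goodness.
\begin{itemize}
\item[$(*)$] If $u$ is supported in a set $J$ of $k$ indices, then $v=Au$ has at least $k$ entries outside $J$ of absolute value at least $\|v\|_\infty/n$.
\end{itemize}
To prove $(*)$, let $K$ consist of $J$ and the $k$ indices outside $J$ at which $|v_j|$ is largest, and let $\beta$ be the smallest of those $k$ values. Choose $r\notin K$ such that $M_{rj}v_j=|v_j|$ for all $j\in K$. Since $(Mv)_r=\mu u_r=0$, we obtain the required inequality
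\[ \|v\|_\infty\leq\sum_{j\in K}|v_j|=-\sum_{j\notin K}M_{rj}v_j\leq n\beta. \]

Some column of $A$, say column $\ell$, contains an entry $\pm1$. Applying $(*)$ to the $\ell$th standard basis vector and using the symmetry of $A$, we find a set $J$ of $k$ indices such that $|A_{\ell j}|\geq 1/n$ for all $j\in J$. Write $x=y+z$, with $y$ supported in $J$ and $z$ supported outside $J$. Let $y'$ be a copy of $y$ independent of $x$. Then
\begin{equation}\label{diff}
Q(y+z)-Q(y'+z)=2(c+z^Tv),
\end{equation}
where $v=A(y-y')$ and $c=(Q(y)-Q(y'))/2$ do not depend on $z$. Given $z$, the two terms on the left are independent and identically distributed. So by the Cauchy--Schwarz inequality,
\[ \rho^2\leq\P\bigl(|Q(y+z)|<n^{-2},\ |Q(y'+z)|<n^{-2}\bigr)\leq\P\bigl(|c+z^Tv|<n^{-2}\bigr). \]

Now apply \eqref{LO} twice. Applied to $y$ with $y'$ fixed, it gives $\P(|v_\ell|<1/n)\leq k^{-1/2}$. For any $y,y'$ with $|v_\ell|\geq1/n$, property $(*)$ provides $k$ entries of $v$ outside $J$ of absolute value at least $n^{-2}$. Applied to $z$, inequality \eqref{LO} then shows that $|c+z^Tv|<n^{-2}$ has conditional probability at most $k^{-1/2}$. Thus $\rho^2\leq 2k^{-1/2}$ for every good $M$, and
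\[ \limsup_{n\to\infty}\P(h_i<n^{-4})\leq\sqrt2\,k^{-1/4}. \]
As $k$ was arbitrary, Step 2 is complete.

\medskip
\noindent\emph{Step 3. Multiplying the distances.}

Given $\epsilon>0$, fix $s\geq1$ with $\sum_{j\geq s}5184/j^2<\epsilon$. By Steps 1 and 2 and the union bound, with probability at least $1-\epsilon-o(1)$ we have $h_1,\dots,h_s\geq n^{-4}$ and $h_{j+1}^2\geq j/2$ for all $s\leq j\leq n-1$. In that case, for large $n$,
\begin{equation}\label{final}
(\det S)^2\geq n^{-8s}\prod_{j=s}^{n-1}\frac j2\geq n^{-9s}\,\frac{n!}{2^n}\geq\Bigl(\frac n6\Bigr)^{n},
\end{equation}
because $n!\geq(n/e)^n$ and $2e<6$. The right side eventually exceeds $(n-1)^2$, and $\epsilon$ was arbitrary.
\end{proof}

Keeping the full force of \eqref{final}, we also recover the stronger theorem of \cite{Rizzolo}.

\begin{theorem}\label{strong}
For $G_n$ as in Theorem \ref{main}, $\P\bigl(|\det S(G_n)|\geq(n/6)^{n/2}\bigr)\to1$. In particular, $\P(|\det S(G_n)|\geq n^{\alpha n})\to1$ for each fixed $\alpha<1/2$.
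\end{theorem}

Hadamard's inequality gives $|\det S(G_n)|\leq (n-1)^{n/2}$ for every graph, so this bound is sharp up to a factor exponential in $n$.

The proof also works if the zero diagonal is replaced by any fixed diagonal with entries in $[-1,1]$. One only has to replace $Q(x)$ by $x^TAx-\mu S_{ii}$, and the added constant cancels in \eqref{diff}. The estimates are uniform in the diagonal, so the bound of Theorem \ref{strong} holds for a uniformly random symmetric $\pm1$ matrix as well. This gives an elementary proof that the determinant of such a matrix has absolute value $n^{(1/2-o(1))n}$ with probability tending to one, a statement conjectured in \cite{CTV} and known through the work of Nguyen \cite{Nguyen} and Vershynin \cite{Versh}.

\begin{thebibliography}{99}

\bibitem{Ak}
S.~Akbari, M.~Einollahzadeh, M.~M. Karkhaneei and M.~A. Nematollahi, \emph{Proof of a conjecture on the Seidel energy of graphs}, European J. Combin. \textbf{86} (2020), 103078.

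\bibitem{CTV}
K.~P. Costello, T.~Tao and V.~Vu, \emph{Random symmetric matrices are almost surely nonsingular}, Duke Math. J. \textbf{135} (2006), 395--413.

\bibitem{Erdos}
P.~Erd\H{o}s, \emph{On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc. \textbf{51} (1945), 898--902.

\bibitem{FJ}
A.~Ferber and V.~Jain, \emph{Singularity of random symmetric matrices -- a combinatorial approach to improved bounds}, Forum Math. Sigma \textbf{7} (2019), e22.

\bibitem{Ghorbani}
E.~Ghorbani, \emph{On eigenvalues of Seidel matrices and Haemers' conjecture}, Des. Codes Cryptogr. \textbf{84} (2017), 189--195.

\bibitem{Haemers}
W.~H. Haemers, \emph{Seidel switching and graph energy}, MATCH Commun. Math. Comput. Chem. \textbf{68} (2012), 653--659.

\bibitem{Nguyen}
H.~H. Nguyen, \emph{On the least singular value of random symmetric matrices}, Electron. J. Probab. \textbf{17} (2012), no.~53.

\bibitem{OD}
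R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Rizzolo}
D.~Rizzolo, \emph{Determinants of Seidel matrices and a conjecture of Ghorbani}, arXiv:1904.04870 (2019).

\bibitem{TaoVu}
T.~Tao and V.~Vu, \emph{On random $\pm1$ matrices: singularity and determinant}, Random Structures Algorithms \textbf{28} (2006), 1--23.

\bibitem{Versh}
R.~Vershynin, \emph{Invertibility of symmetric random matrices}, Random Structures Algorithms \textbf{44} (2014), 135--182.

\end{thebibliography}

\end{document}
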